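# On the Minimal Number of Verification Equations for Weighted Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhu test whether a game with $n$ players and $k$ strategies each is an exact potential game by as many linear equations as the codimension of this class. This paper shows that their result does not extend to weighted potential games with unknown weights, a class that polynomial equations describe up to a sign condition. Let $(n,k)\ne(2,2)$ and $E=n(k-1)(k^{n-1}-1)$. Among systems that remain valid for complex payoffs, the minimal number of equations lies between $E-2n+1$ and $E$, so it exceeds the codimension by at least $k^n-nk-1$. If each equation must also be homogeneous in each player's payoffs, the minimal number is found exactly. For fixed $k$ it is asymptotic to $n(k-1)^2(k+1)^{n-1}$, exponentially more than the number of payoffs. Multilinear systems that need only be valid for real payoffs save at most a factor $n$. For bi-matrix games larger than $2\times2$, smooth equations with independent gradients attain the codimension only in the sizes $2\times3$, $2\times5$, $3\times3$, $2\times9$, $3\times5$ and their transposes.

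## 1. Introduction

Potential games go back to Rosenthal (1973) and were developed by Monderer and Shapley (1996). In an exact potential game, one function records the gain from every unilateral deviation. In a weighted potential game, it does so up to a positive weight for each player. Finite games of both kinds have pure Nash equilibria. Only the weighted class is preserved when a player changes the unit of his payoffs.

The detection of exact potential games is well understood. Monderer and Shapley (1996) tested all closed paths of length four, and Hino (2011) reduced the test to adjacent strategies. For $n$ players with $k$ strategies each, Sandholm (2010) observed that the minimal number of linear equations is
$$D=(n-1)k^n-nk^{n-1}+1 .$$
Cheng (2014) expressed the problem as a linear system, the potential equation. Liu and Zhu (2016) eliminated its unknowns and obtained exactly $D$ explicit verification equations. Since $D$ is the codimension of the class, no linear system is shorter.

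If weights are prescribed, these tests apply after each payoff is divided by its weight. For unknown weights, Cheng and Ji (2021) proposed an iterative least-squares algorithm, and Duong, Dang-Ha, Tang and Tran (2019) related the smooth case to symmetrizable matrices. We know of no earlier determination of the number of equations needed once the weights are eliminated.

It is therefore natural to ask how far the theorem of Liu and Zhu extends. Can weighted potential games also be verified by as many equations as their codimension, which is $D-n+1$? Some restriction is needed, because any real system can be merged into one sum of squares. We consider restrictions that linear systems satisfy automatically: validity for complex payoffs, linearity in each player's payoffs, and independent gradients. We also consider equations that, like the class itself, do not depend on payoff units. The results are as follows.

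- For bi-matrix games larger than $2\times2$, equations with independent gradients attain the codimension in only five sizes, up to transposition (Theorem 6).
- For $(n,k)\ne(2,2)$, a polynomial system valid for complex payoffs needs at least $E-2n+1$ equations, whatever their degrees, and $E$ suffice (Theorem 9).
- If such a system is also free of units, its minimal size is given by a closed formula, which grows like $n(k+1)^n$ for fixed $k$. Unit-free multilinear systems for real payoffs need at least a fraction $1/n$ of this number (Theorem 13).

The closest mathematical result is that of Bruns and Schwänzl (1990) on the number of equations defining matrices of bounded rank. It contains the case $n=2$ of Theorem 9. We follow their topological method, which goes back to Newstead (1980); the new step is a cohomology class that works for every $n$. Katsabekis (2010) studied the number of equations, including multigraded ones, for toric varieties of graphs, the family to which our variety belongs.

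Throughout, $n\ge2$, every player has at least two strategies, and $B_k=[I_{k-1},-\mathbf 1_{k-1}]$. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise. Cohomology has rational coefficients, and $H_c$ denotes compact supports.

## 2. Preliminaries

**Definition 1** (Monderer & Shapley, 1996). Let player $i$ have strategies $1,\dots,k_i$ and payoff function $c_i$. The game is *weighted potential* if there are $w_1,\dots,w_n>0$ and a function $p$ such that each $c_i-w_ip$ is independent of the strategy of player $i$. It is *exact potential* if one can take all $w_i=1$. The set of weighted potential games is denoted by $\mathcal W$.

For a strategy profile $\alpha$, let $S(\alpha)=\{j:\alpha_j\ne k_j\}$. Each payoff function has a unique expansion
$$c_i(s)=\sum_\alpha x_{i\alpha}\prod_{j\in S(\alpha)}[s_j=\alpha_j].$$
The coefficients are iterated differences of the payoffs, of the kind used by Liu and Zhu. We identify a game with its array $x$ of coefficients, and call $x_{i\alpha}$ *essential* if $i\in S(\alpha)$ and $|S(\alpha)|\ge2$.

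A function is independent of $s_i$ exactly when its coefficients with $i\in S(\alpha)$ vanish. Hence $x\in\mathcal W$ if and only if
$$x_{i\alpha}=w_i\phi_\alpha\quad\text{for all essential coefficients}\tag{1}$$
for some $w_i>0$ and real $\phi_\alpha$.

When all $k_i=k$, there are
$$E=n(k-1)(k^{n-1}-1)$$
essential coefficients, and $N=k^n-n(k-1)-1$ profiles with $|S(\alpha)|\ge2$. Note that $D=E-N$. In general position, (1) determines $(w,\phi)$ up to one scalar, so $\mathcal W$ has codimension $D-n+1$.

Take distinct players $i_1,\dots,i_t$ with $t\ge2$, put $i_{t+1}=i_1$, and take profiles $\alpha_h$ with $i_h,i_{h+1}\in S(\alpha_h)$. Then (1) implies the *cycle identity*
$$\prod_{h=1}^t x_{i_h\alpha_h}=\prod_{h=1}^t x_{i_{h+1}\alpha_h}.\tag{2}$$
Let $\mathcal V$ and $\mathcal V_{\mathbb C}$ be the sets of real and complex games that satisfy all cycle identities.

To a game $x$ we attach a directed multigraph $\Gamma(x)$ on the players. Whenever $i\ne j$ lie in $S(\alpha)$ and $x_{i\alpha}\neq0$, it has an arc $i\to j$ with *label* $\alpha$ and *gain* $x_{j\alpha}/x_{i\alpha}$. The gain of a walk is the product of the gains of its arcs. An identity (2) in which some side is nonzero says that a directed cycle has gain $1$. Thus $x\in\mathcal V_{\mathbb C}$ if and only if every directed cycle of $\Gamma(x)$ has gain $1$.

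The next lemma is a form of the standard description of toric varieties of bipartite graphs (Villarreal, 1995).

**Lemma 2.** *(i) $\mathcal V_{\mathbb C}$ is the common zero set of all polynomials that vanish on $\mathcal W$.*

*(ii) A real game lies in $\mathcal W$ if and only if it lies in $\mathcal V$ and, for each $\alpha$, the essential coefficients $x_{i\alpha}$ all have the same sign $(+,\,0$ or $-)$.*

**Proof.** Let $x\in\mathcal V_{\mathbb C}$. Every closed walk in $\Gamma(x)$ has gain $1$. So there are numbers $w_i\ne0$ such that each arc $i\to j$ inside a strongly connected component has gain $w_j/w_i$. Choose integers $h_i$ that are constant on components and increase along arcs between different components.

Fix $\alpha$. The players with a nonzero essential coefficient $x_{i\alpha}$ lie in one component, and $x_{i\alpha}/w_i$ has a common value $\phi_\alpha$ for them. Let $h_\alpha$ be their common value of $h_i$. If there are no such players, put $\phi_\alpha=h_\alpha=0$. If $\phi_\alpha\neq0$, any other $j\in S(\alpha)$ receives from them an arc of gain $0$. This arc lies on no cycle, so $h_j>h_\alpha$. Therefore
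$$x_{i\alpha}=\lim_{\varepsilon\to0}\,(w_i\varepsilon^{h_i})(\phi_\alpha\varepsilon^{-h_\alpha})$$
for all essential coefficients. A polynomial vanishing on $\mathcal W$ vanishes on (1) for all complex $w,\phi$ and all values of the other coefficients. Hence it vanishes at $x$. As the identities (2) hold on $\mathcal W$, this proves (i).

Under the sign condition, every arc has positive gain and can be reversed. Then no arc joins different components, and (1) holds with $w_i>0$. The converse in (ii) is clear. $\square$

So $\mathcal V$ is the smallest set containing $\mathcal W$ that polynomial equations can define, and only a comparison of signs remains.

**Definition 3.** A *verification system* is a finite list of real polynomial equations in the payoffs whose real solution set is $\mathcal V$. It is

- *strong* if its complex solution set is $\mathcal V_{\mathbb C}$;
- *unit-free* if each polynomial is homogeneous in the payoffs of each player separately;
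- *multilinear* if it is unit-free and all these degrees are $0$ or $1$.

By the Nullstellensatz, a verification system is strong exactly when every polynomial vanishing on $\mathcal W$ has a power in the ideal generated by the system. The cycle identities form a strong multilinear system.

**Definition 4.** A $t$-linear map $(\mathbb R^q)^t\to\mathbb R^m$ is *nonsingular* if it vanishes only when one of its arguments is zero. A bilinear map $\mathbb R^q\times\mathbb R^q\to\mathbb R^m$ *detects dependence* if it vanishes exactly on the linearly dependent pairs. The least possible values of $m$ are denoted by $\mu(t,q)$ and $a(q)$, respectively.

The following facts are classical.

**Lemma 5.** *We have $q\le\mu(t,q)\le t(q-1)+1$, and $q-1\le a(q)\le2q-3$ for $q\ge2$. The upper bounds are given by maps with integer coefficients that keep their property over $\mathbb C$. Moreover, $\mu(t,q)=q$ for $q=1,2,4,8$, and $a(q)=q-1$ for $q=2,4,8$.*

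**Proof.** For the lower bounds, fix nonzero values of all arguments but one. For the upper bounds, regard vectors as polynomials of degree less than $q$. Their product is nonsingular. The Wronskian $uv'-u'v$ has degree at most $2q-4$ and detects dependence. For the special values of $q$, use the reals, complex numbers, quaternions or octonions, with an iterated product and with $\operatorname{Im}(\bar uv)$. $\square$

## 3. Bi-matrix games

Let $C_1,C_2\in\mathbb R^{k_1\times k_2}$ be the payoff matrices and put $q=(k_1-1)(k_2-1)$. The essential coefficients form two vectors in $\mathbb R^q$,
$$u=B_{k_1}C_1B_{k_2}^{\mathrm T},\qquad v=B_{k_1}C_2B_{k_2}^{\mathrm T}.$$
The criterion of Liu and Zhu for exact potential games is $u=v$. The game is weighted potential if and only if $v=\lambda u$ for some $\lambda>0$. The set $\mathcal V$ consists of the games with $u,v$ dependent, and has codimension $q-1$.

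**Theorem 6.** *Let $q\ge2$.*

*(i) There exist $q-1$ functions of class $C^1$ that vanish on $\mathcal W$ and have independent gradients at every exact potential game with $u\neq0$ if and only if $q\in\{2,4,8\}$. In these cases they can be chosen to form a bilinear verification system.*

*(ii) The minimal size of a verification system of degree at most two is $a(q)$, and $a(q)=2q-O(\log q)$.*

**Proof.** (i) For $q\in\{2,4,8\}$, take the components of $\operatorname{Im}(\bar uv)$. For fixed $u\ne0$ this linear map of $v$ has rank $q-1$, so the gradients are independent.

Conversely, let $F=(F_1,\dots,F_{q-1})$ be as stated, and let $y$ collect the inessential coefficients. Differentiating $F(u,u,y)=0$ gives $\partial_yF=0$ and $\partial_uF=-\partial_vF$ at $(u,u,0)$. So the vectors $\nabla_vF_j(u,u,0)$ are independent for $u\neq0$. They are orthogonal to $u$, since $F(u,\lambda u,0)=0$ for all $\lambda>0$. They therefore trivialize the tangent bundle of $S^{q-1}$. By Bott and Milnor (1958) and Kervaire (1958), this forces $q\in\{2,4,8\}$.

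(ii) The set $\mathcal W$ is invariant under separate positive scalings of $C_1$ and $C_2$. So each bihomogeneous part of a polynomial vanishing on $\mathcal W$ also vanishes there. A part involving at most one player is zero, because $(C,C)\in\mathcal W$ for every $C$. Thus an equation of degree at most two is bilinear. It vanishes when $u=0$ or $v=0$, by Lemma 2, so it depends only on $(u,v)$. The minimal size is therefore $a(q)$.

If $g$ detects dependence, then $(u,v)\mapsto g(u,v)$, for $|u|=1$ and $v\perp u$, embeds the tangent bundle of $\mathbb{RP}^{q-1}$ in a trivial bundle of rank $a(q)$. By Hirsch (1959), $\mathbb{RP}^{q-1}$ then immerses in $\mathbb R^m$ for every $m\ge\max\{a(q),q\}$. Davis (1984) proved that $\mathbb{RP}^{2(\ell+\beta-1)}$ does not immerse in $\mathbb R^{4\ell-2\beta}$, where $\beta$ is the binary digit sum of $\ell$. Taking $\ell=\lfloor q/2-\log_2q\rfloor$ gives $a(q)>2q-6\log_2q-4$ for large $q$. Lemma 5 gives the upper bound. $\square$

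**Remark 7.** For $5\times5$ games, the minimal number of quadratic equations is $a(16)=22$. The lower bound holds because $\mathbb{RP}^{15}$ does not immerse in $\mathbb R^{21}$ (James, 1963). For the upper bound we use octonions, in the manner of Lam (1967). Write $u=(u_1,u_2)$, $v=(v_1,v_2)$ and impose
$$\operatorname{Im}(\bar u_1v_1)=0,\qquad \operatorname{Im}(\bar u_2v_2)=0,\qquad u_1v_2=v_1u_2 .$$
For each $u_i\ne0$, the first two equations make $v_i$ a real multiple of $u_i$. The third equates the two factors, or gives $v_i=0$ when $u_i=0$ and $u\ne0$.

## 4. The general verification problem

From now on all $k_i=k$, and $(n,k)\ne(2,2)$. We first consider strong systems with no further restriction. Let $V\subset\mathbb C^E$ be the solution set of the cycle identities in the space of essential coefficients.

**Lemma 8.** $H_c^{2n-1}(V)\neq0$.

**Proof.** See the Appendix.

**Theorem 9.** *The minimal size of a strong verification system lies between $E-2n+1$ and $E$. In particular, it exceeds the codimension of $\mathcal W$ by at least $k^n-nk-1$.*

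**Proof.** Every ideal in a polynomial ring in $E$ variables over a field has the same radical as an ideal with $E$ generators (Eisenbud & Evans, 1973). This gives the upper bound.

Let $f_1,\dots,f_m$ be a strong system, and set the inessential coefficients to zero. Then $X=\mathbb C^E\setminus V$ is the union of the $m$ sets $\{f_j\ne0\}$. Every nonempty intersection of these sets is a smooth affine variety of dimension $E$, so it has no cohomology above degree $E$ (Andreotti & Frankel, 1959). The Mayer–Vietoris sequence gives
$$H^j(X)=0\qquad\text{for } j\ge E+m .$$
Since $H_c^{2n-1}(\mathbb C^E)=0$, the connecting map $H_c^{2n-1}(V)\to H_c^{2n}(X)$ is injective. By Lemma 8 and Poincaré duality, $H^{2E-2n}(X)\ne0$. Hence $2E-2n\le E+m-1$, as required. Finally, $(E-2n+1)-(D-n+1)=N-n=k^n-nk-1$. $\square$

We turn to unit-free systems. The next lemma shows that a minimal violation of (2) is confined to a ring of players.

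**Lemma 10.** *Let $T$ be a set of at least three players, and let $x$ be a complex game. Suppose that $\Gamma(x)$ has a directed cycle $Z$ with vertex set $T$ and gain different from $1$, while every directed cycle on a proper subset of $T$ has gain $1$. If $i\in S(\alpha)\cap T$, $x_{i\alpha}\ne0$ and $|S(\alpha)\cap T|\ge2$, then $S(\alpha)\cap T$ consists of two consecutive vertices of $Z$.*

**Proof.** Suppose that an arc $i\to j$ of gain $g$ joins two nonconsecutive vertices of $Z$. With the path of $Z$ from $j$ to $i$, it forms a shorter cycle. So $g\neq0$, and that path has gain $1/g$. The reverse arc $j\to i$ then exists and has gain $1/g$. The same argument shows that the path of $Z$ from $i$ to $j$ has gain $g$. Thus $Z$ has gain $1$, a contradiction.

Hence $S(\alpha)\cap T\subseteq\{i^-,i,i^+\}$, where $i^-$ and $i^+$ are the predecessor and successor of $i$ on $Z$. Suppose that equality holds. The arc $i\to i^-$ labelled $\alpha$ forms a 2-cycle with the arc $i^-\to i$ of $Z$. So $x_{i^-\alpha}\ne0$, and this arc of $Z$ has gain $x_{i\alpha}/x_{i^-\alpha}$. By (2) for the pair $\{i,i^+\}$, the next arc of $Z$ has gain $x_{i^+\alpha}/x_{i\alpha}$. Replacing these two arcs by the arc $i^-\to i^+$ labelled $\alpha$ gives a shorter cycle with the same gain as $Z$. This is again a contradiction. $\square$

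For a set $T$ of $t\ge2$ players and distinct $i,j\in T$, define the vector
$$x^T_{ij}=\big(x_{i\alpha}:\ S(\alpha)\cap T=\{i,j\}\big),$$
with the profiles in lexicographic order. Its length is
$$q_t=(k-1)^2k^{n-t}.$$
Choose a bilinear map $g$ on $\mathbb R^{q_2}$ that detects dependence. For each $t\ge3$, choose a nonsingular $t$-linear map $f_t$ on $\mathbb R^{q_t}$. Put
$$F_T=g(x^T_{ij},x^T_{ji})\qquad\text{for }T=\{i,j\},\ i<j,\tag{3}$$
and, for $|T|=t\ge3$,
$$F_T=\sum_{(i_1,\dots,i_t)}\Big(f_t(x^T_{i_1i_2},\dots,x^T_{i_ti_1})-f_t(x^T_{i_2i_1},\dots,x^T_{i_1i_t})\Big).\tag{4}$$
The sum contains one listing $(i_1,\dots,i_t)$ of each undirected cycle with vertex set $T$.

**Proposition 11.** *The equations $F_T=0$, $|T|\ge2$, form a multilinear verification system. It is strong if $g$ and the $f_t$ keep their properties over $\mathbb C$.*

**Proof.** Each component of $F_T$ is linear in the payoffs of each player of $T$ and involves no other payoffs. It is a linear combination of the identities (2), so it vanishes on $\mathcal V_{\mathbb C}$.

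Let $x$ violate (2). Choose a directed cycle $Z$ of gain different from $1$ whose vertex set $T$ is minimal under inclusion. If $T=\{i,j\}$, then $x^T_{ij}$ and $x^T_{ji}$ are independent, so $F_T\ne0$.

Let $|T|\ge3$. By Lemma 10, $x^T_{ij}=0$ unless $i$ and $j$ are consecutive on $Z$. So only the term of (4) belonging to $Z$ survives. Let $(i_1,\dots,i_t)$ be its listing. The identities for pairs in $T$ hold, so
$$x^T_{i_hi_{h+1}}=\lambda_hu_h,\qquad x^T_{i_{h+1}i_h}=\lambda'_hu_h$$
for some scalars $\lambda_h,\lambda'_h$ and nonzero vectors $u_h$. By Lemma 10, the labels of $Z$ are among the indices of these vectors. The violated identity therefore gives $\prod\lambda_h\ne\prod\lambda'_h$, and
$$F_T=\Big(\prod_h\lambda_h-\prod_h\lambda'_h\Big)f_t(u_1,\dots,u_t)\ne0 .\qquad\square$$

The *type* of a unit-free equation is the set of players in whose payoffs it has positive degree.

**Proposition 12.** *Let $T$ be a set of $t\ge2$ players.*

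*(i) A multilinear verification system has at least $a(q_2)$ equations of type $T$ if $t=2$, and at least $\mu(t,q_t)$ if $t\ge3$.*

*(ii) A strong unit-free verification system has at least $2q_2-3$ equations of type $T$ if $t=2$, and at least $t(q_t-1)+1$ if $t\ge3$.*

**Proof.** List $T$ as $i_1,\dots,i_t$, with $i_{t+1}=i_1$. For vectors $u_1,\dots,u_t$ of length $q_t$, let $G(u)$ be the game with $x^T_{i_hi_{h+1}}=u_h$ for all $h$ and all other coefficients zero. The payoffs of $i_h$ are a linear function of $u_h$, and players outside $T$ have zero payoffs.

In the graph of $G(u)$, arcs from $i_h$ lead only to $i_{h+1}$ or out of $T$, and no arc leaves a player outside $T$. If some $u_h=0$, the graph is acyclic, so $G(u)\in\mathcal V_{\mathbb C}$. If $t\ge3$ and all $u_h\ne0$, there is a directed cycle of gain $0$, so $G(u)\notin\mathcal V_{\mathbb C}$. If $t=2$, then $G(u)\in\mathcal V_{\mathbb C}$ exactly when $u_1$ and $u_2$ are dependent.

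Consider an equation of type $T'\ne T$. If $T'\not\subseteq T$, it holds at $G(u)$, since it has positive degree in payoffs that are zero. Otherwise some $i_h\notin T'$. Setting $u_h=0$ does not change the value of the polynomial and gives a game in $\mathcal V_{\mathbb C}$. So the equation holds at $G(u)$ in this case too.

Thus the equations of type $T$ alone decide whether $G(u)$ satisfies the cycle identities. In case (i), they form a map that detects dependence for $t=2$, and a nonsingular $t$-linear map for $t\ge3$.

In case (ii) with $t=2$, they define the complex $2\times q_2$ matrices of rank at most one. This requires at least $2q_2-3$ polynomials (Bruns & Schwänzl, 1990). For $t\ge3$, they are homogeneous of positive degree in every $u_h$ and have no common zero on $(\mathbb{CP}^{q_t-1})^t$. Each of them is a section of an ample line bundle, so its zero set meets every closed subvariety of positive dimension and lowers the dimension by at most one. Their number therefore exceeds $t(q_t-1)$. $\square$

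**Theorem 13.** *(i) The minimal size of a strong unit-free verification system, with equations of arbitrary degrees, is*
$$U=n(k-1)^2\big[(k+1)^{n-1}-k^{n-1}\big]-(n-2)2^{n-1}-n(n-1)-1 .$$
*It is attained by a multilinear system with integer coefficients.*

*(ii) The minimal size of a multilinear verification system, not necessarily strong, is*
$$M=\binom n2a(q_2)+\sum_{t=3}^n\binom nt\mu(t,q_t).$$
*It satisfies $U/n\le M\le U$. For fixed $n$, $M/U\to1$ as $k\to\infty$.*

**Proof.** Sum the bounds of Proposition 12 over all $T$. Proposition 11 attains them, using optimal maps in (ii), and the Wronskian and the product of polynomials in (i). This gives the formula for $M$, and
$$U=\binom n2(2q_2-3)+\sum_{t=3}^n\binom nt\big(t(q_t-1)+1\big).$$
The closed form follows from
$$\sum_{t\ge2}\binom nt tk^{n-t}=n\big[(k+1)^{n-1}-k^{n-1}\big],\qquad \sum_{t\ge2}\binom nt(t-1)=(n-2)2^{n-1}+1 .$$
By Lemma 5, the term of $M$ with index $t$ lies between $1/t$ times the corresponding term of $U$ and that term itself. For fixed $n$, the terms with $t\ge3$ are $O(k^{n-1})$, while $a(q_2)\sim2q_2\sim2k^n$ by Theorem 6. $\square$

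**Corollary 14.** *For fixed $k$ and $n\to\infty$, we have $U\sim n(k-1)^2(k+1)^{n-1}$. Both $U/D$ and $M/D$ equal $(1+1/k)^{n+O(\log n)}$.*

**Remark 15.** The bound $M$ cannot be avoided by comparing signs first. Suppose that fewer than $M$ multilinear equations vanish on $\mathcal W$. The proof of Proposition 12 gives a solution $G(u)\notin\mathcal V$. We may assume that no two of its essential coefficients with the same $\alpha$ have opposite signs: this is automatic for $t\ge3$, and for $t=2$ we replace $u_2$ by $u_1+\varepsilon u_2$ with $\varepsilon>0$ small. Then $G(u)$ is a limit of games satisfying the sign condition. These games solve the equations with arbitrarily small error, yet stay a fixed distance from $\mathcal W$.

**Remark 16.** The exponential growth is the cost of being unit-free, since Theorem 9 gives a strong system with $E<nk^n$ equations. Both theorems count the equations in a fixed list, and do not bound running time. A branching procedure can compare signs, find the weights by a search in $\Gamma(x)$, and then apply the equations of Liu and Zhu.

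## 5. An example

**Example 17.** Let $n=3$ and $k=2$, and write $x_i^S$ for the coefficient $x_{i\alpha}$ with $S(\alpha)=S$. Equations (3) and (4) become
$$\begin{aligned}
&x_1^{12}x_2^{123}=x_2^{12}x_1^{123},\qquad x_1^{13}x_3^{123}=x_3^{13}x_1^{123},\qquad x_2^{23}x_3^{123}=x_3^{23}x_2^{123},\\
&x_1^{12}x_2^{23}x_3^{13}=x_2^{12}x_3^{23}x_1^{13}.
\end{aligned}$$
The codimension is $3$, but Theorem 9 shows that no strong system has fewer than these four equations.

Take all $x_i^{123}=0$, take $x_1^{13}=2$, and let the other essential coefficients equal $1$. Every bi-matrix sub-game is then weighted potential, while the last equation fails. So the sub-game criterion of Liu and Zhu does not extend to unknown weights either.

For $k=2$, Lemma 5 and Remark 7 determine $M$ for up to six players.

| $n$ | $D$ | codimension $D-n+1$ | strong, lower bound $E-2n+1$ | multilinear, $M$ | strong unit-free, $U$ |
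|---|---|---|---|---|---|
| 3 | 5 | 3 | 4 | 4 | 4 |
| 4 | 17 | 14 | 21 | 27 | 47 |
| 5 | 49 | 45 | 66 | 121 | 256 |
| 6 | 129 | 124 | 175 | 563 | 1107 |

## 6. Conclusions

Exact potential games are verified by as many equations as their codimension. For weighted potential games with $(n,k)\neq(2,2)$, strong systems need almost one equation for each essential coefficient. Strong unit-free systems and multilinear systems need exponentially more when $k$ is fixed and $n$ grows, and their minimal sizes have been expressed exactly. The bounds in Theorem 9 differ by $2n-1$. The lower one is attained for $n=2$ and for $(n,k)=(3,2)$, and we do not know whether it is always attained.

## Appendix: Proof of Lemma 8

We construct a class on $V$ and detect it on a ring of players. The construction was suggested by the work of Björner and Welker (1999) on directed graphs that are not strongly connected. We use the long exact sequence of $H_c$ for a closed subset, and the fact that restriction to a closed subset commutes with extension by zero from an open subset.

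**Step 1: the class.** For $j=2,\dots,n$, put
$$P_j=\sum_{i<j}\ \sum_{\alpha:\ i,j\in S(\alpha)}|x_{i\alpha}|,\qquad Q_j=\sum_{i<j}\ \sum_{\alpha:\ i,j\in S(\alpha)}|x_{j\alpha}| .$$
Every essential coefficient occurs in one of these sums. So $(P,Q):V\to[0,\infty)^{2n-2}$ is proper.

Let $O\subset V$ be the open set where all $P_j$ and $Q_j$ are positive. For $x\in O$, each vertex $j\ge2$ of $\Gamma(x)$ has an arc from a smaller vertex and an arc to a smaller vertex. By induction on $j$, the graph is strongly connected. All paths from $1$ to $n$ therefore have the same nonzero gain $\chi(x)$. The function $\chi$ is continuous, because a path persists in a neighbourhood of $x$. We obtain a proper map
$$\Phi=(P,Q,\chi/|\chi|):\ O\longrightarrow Y=(0,\infty)^{2n-2}\times S^1 .$$
Let $\eta$ generate $H_c^{2n-1}(Y)$, and let $\omega\in H_c^{2n-1}(V)$ be the extension by zero of $\Phi^*\eta$. We show that $\omega\ne0$.

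**Step 2: the ring.** Choose distinct profiles $\alpha_1,\dots,\alpha_n$ with $S(\alpha_h)=\{h,h+1\}$, where $n+1$ means $1$. This is possible since $(n,k)\ne(2,2)$. Write $a_h=x_{h\alpha_h}$ and $b_h=x_{h+1,\alpha_h}$. On the subspace where all other coordinates vanish, $V$ is given by the single equation $\prod a_h=\prod b_h$.

Let $R$ be the closed part of this hypersurface where $a_h$ and $b_h$ are real and nonnegative for all $h\le n-2$. With $A=\prod_{h\le n-2}a_h$ and $B=\prod_{h\le n-2}b_h$, its equation reads
$$A\,a_{n-1}a_n=B\,b_{n-1}b_n .$$
Let $R^\circ\subseteq R$ be the open part where $A,B>0$. We claim that
$$H_c^{2n-1}(R^\circ)\longrightarrow H_c^{2n-1}(R)\quad\text{is injective.}\tag{5}$$

For $n=2$ the two spaces coincide. For $n\ge3$, the boundary of the orthant $[0,\infty)^{n-2}$ is homeomorphic to $\mathbb R^{n-3}$. So the closed part $\{A=B=0\}$ of $R\setminus R^\circ$ is homeomorphic to $\mathbb R^{2n-6}\times\mathbb C^4$. The rest is the disjoint union of $\{A=0<B\}$ and $\{B=0<A\}$, each homeomorphic to
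$$\mathbb R^{n-3}\times\mathbb R^{n-2}\times\mathbb C^2\times\{(z,z')\in\mathbb C^2:zz'=0\}.$$
All three pieces have $\mathbb R^{2n-1}$ as a factor, so their groups $H_c^{2n-2}$ vanish. Hence $H_c^{2n-2}(R\setminus R^\circ)=0$, which proves (5).

On $R$ we have $P_j=a_{j-1}$ and $Q_j=b_{j-1}$ for $2\le j\le n-1$, and
$$P_n=|a_{n-1}|+|b_n|,\qquad Q_n=|b_{n-1}|+|a_n| .$$
In particular, $O\cap R\subseteq R^\circ$. Let $\omega^\circ\in H_c^{2n-1}(R^\circ)$ be the extension by zero of the restriction of $\Phi^*\eta$ to $O\cap R$. Its image under (5) is $\omega|_R$. So it suffices to prove that $\omega^\circ\ne0$.

**Step 3: a test manifold.** On $R^\circ$ put $\rho=B/A$. Let $L\subset R^\circ$ be the closed set of points with
$$a_{n-1}=\rho u,\qquad a_n=v,\qquad b_{n-1}=z,\qquad b_n=\bar z,$$
where $u,v\ge0$, $z\in\mathbb C$ and $|z|^2=uv$. These points satisfy the equation of $R$. The map $(u,v,z)\mapsto(u-v,z)$ is a homeomorphism from this cone onto $\mathbb R\times\mathbb C$. Hence $L\cong(0,\infty)^{2n-4}\times\mathbb R^3\cong\mathbb R^{2n-1}$.

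On $L$ we have
$$P_n=\rho u+\sqrt{uv},\qquad Q_n=v+\sqrt{uv},$$
so $L\cap O$ is given by $u,v>0$. There the path $1\to2\to\dots\to n$ has gain $\chi=z/u$, and so $\chi/|\chi|=z/|z|$. With $r=\sqrt{u/v}$,
$$\frac{P_n}{Q_n}=\frac{\rho r^2+r}{r+1},\qquad Q_n=v(r+1).$$
The first expression increases strictly from $0$ to $\infty$ with $r$. Thus $\Phi$ maps $L\cap O$ homeomorphically onto $Y$, and $\Phi^*\eta$ restricts to a generator of $H_c^{2n-1}(L\cap O)$.

The set $L\cap O$ is a nonempty connected open subset of $L\cong\mathbb R^{2n-1}$. Extension by zero is therefore an isomorphism in degree $2n-1$, and $\omega^\circ|_L\ne0$. Hence $\omega^\circ\ne0$, and $\omega\ne0$ by (5). $\square$
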